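\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\N}{\mathrm N}
\newcommand{\Proj}{\mathcal P}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ve}{V_{\mathrm e}}
\newcommand{\Vo}{V_{\mathrm o}}

\begin{document}

\title{The Projection Complexity of Optimization\\ on Intersections of Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

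\begin{abstract}
Retractions built from alternating projections allow one to optimize over $\M_1\cap\M_2$ while projecting onto only one manifold at a time. We determine how many such projections are needed, up to absolute constant factors and uniformly in the dimension. Suppose that both manifolds have reach at least $1/\kappa\ge1$ and meet cleanly at an angle whose sine is at least $\theta$. For a normalized smooth objective, finding a point that is $\eps$-stationary and $\delta$-feasible takes
\[
\Theta\left(\frac1{\eps^2}\min\left\{\frac1\theta\Big(1+\frac\kappa\theta\Big),\ \frac1\delta\sqrt{1+\frac\kappa\delta}\right\}\right)
\]
projections, provided $\delta\ge e^{-1/\eps^2}$. The formula also holds for $\theta=0$, where the intersection may be tangential or singular. For $\kappa=1$ and $\delta=\eps$ it then equals $\Theta(\eps^{-7/2})$. Two explicit methods attain the bound, and they also use the optimal number $\Theta(\eps^{-2})$ of gradients. The lower bound covers all deterministic algorithms and all randomized algorithms with bounded queries.
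\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 65K10 $\cdot$ 90C26 $\cdot$ 90C60 $\cdot$ 68Q25.\\
\noindent\textbf{Keywords:} manifold intersections; alternating projections; retraction; clean intersection; oracle complexity; lower bounds.

\section{Introduction}

Many feasible sets are intersections of two manifolds, each of which has a cheap projection. Alternating projections converge locally to such an intersection at a linear rate when it is transversal \cite{LM} or clean \cite{AC,DIL}. Chen, He and Huang \cite{CHH} proved that in the clean case the limit of this iteration is a retraction. Riemannian optimization methods can therefore be run without ever projecting onto the intersection. Their construction has since been accelerated \cite{ZC} and applied to sparse Stiefel problems \cite{CH}.

The cost of this approach has remained unclear. Each retraction is an infinite inner loop, which slows down as the angle between the manifolds closes. A small angle can also make the intersection sharply curved, which slows the outer loop. When the angle vanishes, the theory no longer applies. This leads to three questions. Must the inner and outer costs multiply? What is the best possible method? What can be achieved without clean intersection? We answer all three for first-order stationary points.

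\paragraph{Problem setting.}
We consider
\begin{equation}\label{eq:P}\tag{P}
\min f(x)\quad\text{subject to}\quad x\in\M:=\M_1\cap\M_2,
\end{equation}
where $\M_1,\M_2\subset\R^n$ are closed submanifolds with reach at least $1/\kappa$, and a point $x_0\in\M$ is given. The gradient of $f$ is $L$-Lipschitz and $f(x_0)-\inf_{\R^n}f\le\Delta$. An algorithm may evaluate $f$ and $\nabla f$, project onto $\M_1$ or $\M_2$, and project onto a tangent space of $\M_1$ or $\M_2$. It must return a point within $\delta$ of both manifolds at which the first-order optimality condition holds up to $\eps$. The parameter $\theta$ bounds the sine of the intersection angle from below, and $\theta=0$ means that nothing is assumed about the intersection.

We choose units in which $L=\Delta=1$. To return to general units, replace $\eps$, $\delta$, $\kappa$ by $\eps/\sqrt{L\Delta}$, $\delta\sqrt{L/\Delta}$, $\kappa\sqrt{\Delta/L}$. Put
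\begin{equation}\label{eq:K}
\mathcal K(\kappa,\theta,\delta):=\min\left\{\frac1\theta\Big(1+\frac\kappa\theta\Big),\ \frac1\delta\sqrt{1+\frac\kappa\delta}\right\},
\end{equation}
where the first entry is $+\infty$ if $\theta=0$.

\begin{theorem}[Informal]\label{thm:main}
Let $\kappa,\theta\in[0,1]$, and let $\eps,\delta$ be smaller than an absolute constant, with $\delta\ge e^{-1/\eps^2}$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Problem \eqref{eq:P} can be solved to accuracy $(\eps,\delta)$ with $O(\mathcal K\eps^{-2})$ projections and $O(\eps^{-2})$ gradients, in every dimension.
\item Every algorithm that does so needs $\Omega(\mathcal K\eps^{-2})$ projections, however many gradients it uses, and $\Omega(\eps^{-2})$ gradients, however many projections it uses. This holds already for transversal intersections of $C^\infty$ manifolds.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:clean}, \ref{thm:general} and \ref{thm:lower}. For $\kappa=1$ the number of projections is of order
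\[
\eps^{-2}\min\{\theta^{-2},\ \delta^{-3/2}\}.
\]
Three conclusions follow. First, at high accuracy the inner and outer costs do multiply. Curved manifolds cost $\theta^{-2}$ where subspaces cost $\theta^{-1}$, even if the objective is linear near $\M$. No logarithmic factor appears, because only the last retraction has to be evaluated accurately. Second, clean intersection can be dropped altogether, and for $\delta=\eps$ the exact exponent is then $7/2$. Third, the two regimes meet at $\delta=\theta^{4/3}$. For larger tolerances, knowing that the intersection is clean does not improve the worst case.

The main difficulty is the lower bound. We write a hard function into the shape of one manifold and use the small angle as a lever that magnifies it. Linear constraints delay the discovery of each new coordinate. An algorithm could try to bypass these delays by spending its feasibility tolerance. The instance is designed so that doing so lengthens the lever and activates a second hard function, which is exactly as expensive as the first.

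\paragraph{Outline of this paper.}
Section~\ref{sec:prelim} fixes the geometric and computational setting. Section~\ref{sec:revisit} discusses earlier bounds. Section~\ref{sec:upper} gives the two optimal methods, and Section~\ref{sec:lower} proves the matching lower bound.

\section{Notations and Background}\label{sec:prelim}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $d_D$ for the distance to a closed set $D$, and $\Proj_D$ for a nearest-point map. Tangent and normal spaces are $\T_x\M$ and $\N_x\M$. Manifolds are $C^{2,1}$ embedded submanifolds without boundary, closed in $\R^n$ and possibly disconnected. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute.

\subsection{Reach}

A closed set has \emph{reach} at least $1/\kappa$ if every point at distance less than $1/\kappa$ from it has a unique nearest point. For manifolds, $\kappa=0$ corresponds to affine subspaces.

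\begin{fact}[{\cite[Theorem 4.18]{Fed}}]\label{fact:reach}
A manifold $\mathcal N$ has reach at least $1/\kappa$ if and only if
\begin{equation}\label{eq:federer}
d_{\T_a\mathcal N}(b-a)\le\frac\kappa2\|b-a\|^2\qquad\text{for all }a,b\in\mathcal N.
\end{equation}
\end{fact}

The following consequences are standard.

\begin{lemma}\label{lem:reach}
Let $\mathcal N$ have reach at least $1/\kappa$, let $a,b\in\mathcal N$, and let $Q_a$ be the orthogonal projector onto $\N_a\mathcal N$.
\begin{enumerate}[label=(\roman*)]
\item $d_{\mathcal N}(a+v)\le\frac\kappa2\|v\|^2$ for all $v\in\T_a\mathcal N$.
\item $\|Q_a-Q_b\|\le5\kappa\|a-b\|$.
\item If $\nu\in\N_a\mathcal N$ and $\kappa\|\nu\|<1$, then $a$ is the unique point of $\mathcal N$ nearest to $a+\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Letting $b\to a$ in \eqref{eq:federer} bounds the second fundamental form by $\kappa$. Following the geodesic with initial velocity $v$ for unit time gives (i).

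For (ii), put $s=\|a-b\|$. We may assume $s>0$ and $\kappa s\le1$. Given a unit vector $v\in\T_a\mathcal N$, choose $a'\in\mathcal N$ within $\kappa s^2/2$ of $a+sv$. Then $\|a'-b\|\le5s/2$, so
\[
s\|Q_bv\|\le\|Q_b(a'-b)\|+\|Q_b(a-b)\|+\kappa s^2/2\le5\kappa s^2 .
\]
The same holds with $a$ and $b$ exchanged, and $\|Q_a-Q_b\|=\max\{\|Q_b(I-Q_a)\|,\|Q_a(I-Q_b)\|\}$.

For (iii), \eqref{eq:federer} gives $\|a+\nu-b\|^2\ge\|\nu\|^2+(1-\kappa\|\nu\|)\|a-b\|^2$.
\end{proof}

For a point $x$ within the reach of both manifolds, let $y_i=\Proj_{\M_i}(x)$ and let $Q_i$ be the projector onto $\N_{y_i}\M_i$. Define the residual and its linear model by
\begin{equation}\label{eq:RJ}
R(x):=(x-y_1,\ x-y_2),\qquad J_xh:=(Q_1h,\ Q_2h).
\end{equation}
Then $J_x^\top J_x=Q_1+Q_2$ has spectrum in $[0,2]$, and the range of $J_x^\top$ is $\N_{y_1}\M_1+\N_{y_2}\M_2$.

\subsection{Clean intersection}

\begin{definition}
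For $\theta\in(0,1]$, the intersection is \emph{$\theta$-clean} if $\M$ is a manifold and, at every $p\in\M$, we have $\T_p\M=\T_p\M_1\cap\T_p\M_2$ and
\begin{equation}\label{eq:angle}
d_{\T_p\M_2}(h)\ge\theta\, d_{\T_p\M}(h)\qquad\text{for all }h\in\T_p\M_1 .
\end{equation}
\end{definition}

Condition \eqref{eq:angle} says that the Friedrichs angle $\vartheta$ between the tangent spaces, which is the angle used in \cite{LM,CHH}, satisfies $\sin\vartheta\ge\theta$.

\begin{lemma}\label{lem:clean}
Let the intersection be $\theta$-clean. For $p\in\M$, the kernel of $J_p$ is $\T_p\M$ and its nonzero singular values are at least $\theta/\sqrt2$. Moreover, $\M$ has reach at least $\theta/(2\kappa)$.
\end{lemma}

\begin{proof}
The statement about the kernel is immediate. By the principal-angle decomposition of two subspaces, each nonzero eigenvalue of $Q_1+Q_2$ is $1$, $2$, or $1\pm\cos\vartheta_j$ with $\vartheta\le\vartheta_j\le\pi/2$. All of these are at least $1-\cos\vartheta\ge\theta^2/2$. For $p'\in\M$, it follows from \eqref{eq:federer} that
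\[
d_{\T_p\M}(p'-p)\le\frac{\sqrt2}\theta\|J_p(p'-p)\|\le\frac\kappa\theta\|p'-p\|^2 .
\]
Now apply Fact~\ref{fact:reach} to $\M$.
\end{proof}

\subsection{The oracle model}

The class $\mathcal C(\kappa,\theta)$ consists of all instances of \eqref{eq:P}, in all dimensions, in which $L=\Delta=1$, both manifolds have reach at least $1/\kappa$, and the intersection is $\theta$-clean. The last condition is omitted when $\theta=0$. We will use the standard inequality
\begin{equation}\label{eq:gradbound}
\|\nabla f(x)\|^2\le2\big(f(x)-\inf f\big).
\end{equation}

A \emph{gradient call} at $z$ returns $f(z)$ and $\nabla f(z)$. A \emph{projection call} with input $(i,z,h)$ returns a point $y\in\M_i$ nearest to $z$, together with $\Proj_{\T_y\M_i}h$. The point $z$ is arbitrary, and the rule for breaking ties is part of the instance.

\begin{definition}\label{def:stat}
A point $x$ is \emph{$(\eps,\delta)$-stationary} if there are $y_0\in\R^n$, $y_1\in\M_1$ and $y_2\in\M_2$, all within distance $\delta$ of $x$, such that $\nabla f(y_0)$ is within distance $\eps$ of $\N_{y_1}\M_1+\N_{y_2}\M_2$.
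\end{definition}

This is a permissive form of the approximate KKT conditions \cite{AHM}, chosen to make the lower bound strong. It includes every point within $\delta$ of some $p\in\M$ whose Riemannian gradient $\grad f(p)=\Proj_{\T_p\M}\nabla f(p)$ has norm at most $\eps$. Our methods achieve it with $y_0=x$ and $y_i=\Proj_{\M_i}(x)$.

An \emph{algorithm with budget $(N_P,N_G)$} receives $n$ and $x_0$, makes at most $N_P$ projection calls and $N_G$ gradient calls, and outputs a point. Its choices may depend in any way on $\kappa,\theta,\eps,\delta$ and on earlier answers. It \emph{solves} $\mathcal C(\kappa,\theta)$ if its output is $(\eps,\delta)$-stationary on every instance. A randomized algorithm need only succeed with probability $1/2$. For randomized algorithms only, we require \emph{bounded queries}: the points $z$ and the output stay within some distance $\varrho$ of $x_0$, where $\varrho$ is arbitrary but independent of $n$.

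\section{Revisit of known complexity bounds}\label{sec:revisit}

\subsection{Retraction-based methods}

Riemannian gradient descent needs $O(\eps^{-2})$ retractions, with a constant proportional to the smoothness of the pullbacks \cite{BAC}. Lemma~\ref{lem:clean} suggests that this constant is of order $1+\kappa/\theta$. One sweep of alternating projections contracts the error by about $1-\theta^2$. A rough count for the retraction of \cite{CHH} is therefore $\theta^{-2}(1+\kappa/\theta)\eps^{-2}$ projections times a logarithm, in addition to the cost of projecting onto $\T_x\M$.

Zheng and Chen \cite{ZC} study Chebyshev acceleration of the inner loop and the retractions it induces. Their approach suggests the first entry of \eqref{eq:K} up to a logarithm. Yang, Gao and Yuan \cite{YGY} avoid the inner loop by retracting onto only one manifold, in the spirit of the landing method \cite{AP}. To our knowledge, this line of work contains neither lower bounds for \eqref{eq:P} nor complexity guarantees without a regularity condition.

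\subsection{First-order methods for constrained problems}

The closest complexity results concern functional constraints with a first-order oracle; see Table~\ref{tab:known}. For affine constraints, the condition number plays the role of $1/\theta$. Matching bounds are also available for the related nonconvex--concave minimax problem \cite{ZXS}.

\begin{table}[ht]
\centering\small
\caption{Bounds for $\delta=\eps$. Earlier results are in their own oracle models, and tildes hide logarithms. In the rows marked ``$\theta>0$'', $\eps$ is small relative to $\theta$.}\label{tab:known}
\begin{tabular}{llll}
\toprule
Constraints & Regularity & Earlier work & This paper\\
\midrule
Affine & $\theta>0$ & $\widetilde\Theta(\theta^{-1}\eps^{-2})$ for span-type methods \cite{SH,LLX} & $\Theta(\theta^{-1}\eps^{-2})$\\
Affine & none & $O(\eps^{-3})$ \cite{KMM} & $\Theta(\eps^{-3})$\\
Curved & $\theta>0$ & $O(\eps^{-2})$ exact retractions \cite{BAC,CHH} & $\Theta(\theta^{-2}\eps^{-2})$\\
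Curved & none & $\widetilde O(\eps^{-4})$ from a feasible start \cite{LMX} & $\Theta(\eps^{-7/2})$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. The polynomial filter is classical in iterative regularization \cite{Han}, and damped multiplier updates appear in \cite{HH}. The hard function extends that of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Delaying information along a path comes from lower bounds in decentralized optimization \cite{SBBLM,SH,LD}. Hiding coordinates by adversarial or random rotations follows \cite{NY,WS,CDHS}.

\section{Optimal Methods}\label{sec:upper}

Both methods take gradient steps of a fixed length, after filtering the direction through a fixed number of tangent projections. Both evaluate gradients \emph{lazily with tolerance $\eta$}. This means that the vector $g_k$ used at $x_k$ is the most recently computed gradient, unless that gradient was computed at distance more than $\eta$ from $x_k$. In that case, and for $k=0$, we compute $g_k=\nabla f(x_k)$. Thus $\|g_k-\nabla f(x_k)\|\le\eta$, and a path of length $S$ needs at most $1+S/\eta$ gradient calls.

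\subsection{A filter from alternating reflections}

For an integer $m\ge1$, define polynomials $\pi_m$ and $q_m$ of degree less than $m$ by
\[
\pi_m(2\sin^2\alpha)=\Big(\frac{\sin m\alpha}{m\sin\alpha}\Big)^2=\frac1{m^2}\sum_{j,k=0}^{m-1}\cos\big(2(j-k)\alpha\big),\qquad q_m(t)=\frac{1-\pi_m(t)}t .
\]
Since $|\sin k\alpha|\le|k\sin\alpha|$, the two expressions for $\pi_m$ give
\begin{equation}\label{eq:poly}
0\le\pi_m(t)\le1,\qquad t\,\pi_m(t)\le2/m^2,\qquad 0\le q_m(t)\le m^2\qquad(0\le t\le2).
\end{equation}
Set $\Pi_x:=\pi_m(J_x^\top J_x)$ and $B_x:=q_m(J_x^\top J_x)J_x^\top$. Then
\begin{equation}\label{eq:PiB}
\Pi_x=I-B_xJ_x=I-J_x^\top B_x^\top .
\end{equation}
From \eqref{eq:poly} and $tq_m^2=(1-\pi_m)q_m\le m^2$ we obtain
\begin{equation}\label{eq:filter}
\|\Pi_x\|\le1,\qquad \|\Pi_xJ_x^\top\|\le\frac{\sqrt2}m,\qquad\|B_x\|\le m,\qquad\|B_x^\top h\|\le m^2\|J_xh\| .
\end{equation}
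Applying $\Pi_x$, $B_x$ or $B_x^\top$ to a vector takes $O(m)$ projection calls.

Geometrically, $\Pi_x$ is an average of alternating products of the reflections $S_i=I-2Q_i$. Indeed, the three-term recurrence shows that the $k$th Chebyshev polynomial of $I-J_x^\top J_x=\frac12(S_1+S_2)$ equals $\frac12(S_1S_2S_1\cdots+S_2S_1S_2\cdots)$, with $k$ factors in each product.

\subsection{Clean intersections}

Near a clean intersection, one application of the filter removes most of the infeasibility.

\begin{lemma}\label{lem:restore}
Let the intersection be $\theta$-clean and $m=\lceil40/\theta\rceil$. Suppose that $\rho=d_\M(x)$ satisfies $m\kappa\rho\le10^{-2}$, and let $p=\Proj_\M(x)$. Then
\[
\|\Pi_xh\|\le\tfrac1{16}\|h\|\quad\text{for all }h\in\N_p\M,\qquad\text{and}\qquad\|x-B_xR(x)-p\|\le\rho/8 .
\]
\end{lemma}

\begin{proof}
We have $\|y_i-p\|\le2\rho$, so Lemma~\ref{lem:reach}(ii) gives $\|J_x-J_p\|\le15\kappa\rho$. By Lemma~\ref{lem:clean}, a normal vector can be written as $h=J_p^\top\mu$ with $\|\mu\|\le\sqrt2\,m\|h\|/40$. Hence \eqref{eq:filter} yields
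\[
\|\Pi_xh\|\le\big(\sqrt2/m+15\kappa\rho\big)\|\mu\|\le\|h\|/16 .
\]
Next, $Q_i(x-p)=x-y_i+Q_i(y_i-p)$, so \eqref{eq:federer} gives $\|R(x)-J_x(x-p)\|\le3\kappa\rho^2$. Since $x-p\in\N_p\M$,
\[
\|x-B_xR(x)-p\|\le\|\Pi_x(x-p)\|+3m\kappa\rho^2\le\rho/8 .\qedhere
\]
\end{proof}

Algorithm~\ref{alg:clean} applies this correction once per gradient step. It also carries a multiplier from step to step, so that one application of the filter suffices to track the Riemannian gradient. Multipliers are not unique at a clean, nontransversal intersection. The damping factor $1-\eta$ keeps them bounded.

\begin{algorithm}[ht]
\caption{Filtered gradient method for a clean intersection}\label{alg:clean}
\begin{algorithmic}[1]
\State Set $m=\lceil40/\theta\rceil$, $\eta=\eps/C_1$, $r=\eta/\big(C_2(1+m\kappa)\big)$ and $\lambda_0=0$.
\For{$k=0,1,2,\dots$}
\State Obtain $g_k$ lazily with tolerance $\eta$, and set $h_k=g_k-(1-\eta)J_{x_k}^\top\lambda_k$.
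\State Set $\lambda_{k+1}=(1-\eta)\lambda_k+B_{x_k}^\top h_k$ and $w_k=g_k-J_{x_k}^\top\lambda_{k+1}$.
\State If $\|w_k\|\le\eps/2$, leave the loop.
\State Set $x_{k+1}=x_k-B_{x_k}R(x_k)-r\,w_k/\|w_k\|$.
\EndFor
\State Starting from $x=x_k$, apply $x\leftarrow x-B_xR(x)$ a total of $\lceil\log_8(1/\delta)\rceil$ times. Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clean}
There are absolute constants $C_1,C_2$ with the following property. Let $\kappa\ge0$ and $\theta,\eps,\delta\in(0,1]$. On every instance of $\mathcal C(\kappa,\theta)$, Algorithm~\ref{alg:clean} makes
\[
O\Big(\frac1{\theta\eps^2}\Big(1+\frac\kappa\theta\Big)+\frac1\theta\log\frac1\delta\Big)
\]
projection calls and $O(\eps^{-2})$ gradient calls. Its output $x$ is $(\eps,\delta)$-stationary. Moreover, $d_\M(x)\le\delta$ and $\|\grad f(\Proj_\M(x))\|\le\eps$.
\end{theorem}

\begin{proof}
We take $C_1\ge200$ and $C_2\ge1$. In Steps 1--3, the constants in $O(\cdot)$ do not depend on $C_1$ or $C_2$. Write $p_k=\Proj_\M(x_k)$, $\gamma_k=\grad f(p_k)$, $P_k=\Proj_{\T_{p_k}\M}$ and $e_k=h_k-\gamma_k$. We prove by induction that
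\begin{equation}\label{eq:inv}
d_\M(x_k)\le2r,\qquad\|\lambda_k\|\le C_2m,\qquad f(p_k)\le f(x_0)+1 .
\end{equation}
This holds for $k=0$. Assume it for all indices up to $k$.

\textbf{Step 1: the data change slowly.}
By \eqref{eq:gradbound}, $\|\nabla f(p_k)\|\le2$. Also $\|g_k-\nabla f(p_k)\|=O(\eta)$ and $\|J_{x_k}-J_{p_k}\|=O(\kappa r)$. If the loop continues, Lemma~\ref{lem:restore} gives
\begin{equation}\label{eq:step}
x_{k+1}-p_k=-r\,w_k/\|w_k\|+\zeta_k,\qquad\|\zeta_k\|\le r/4 .
\end{equation}
Hence $d_\M(x_{k+1})\le2r$, $\|p_{k+1}-p_k\|\le3r$ and $\|x_{k+1}-x_k\|\le4r$. By Lemma~\ref{lem:clean}, $\M$ has reach at least $1/(m\kappa)$, and $C_2m\kappa r\le\eta$ by the choice of $r$. Applying Lemma~\ref{lem:reach}(ii) to $\M_1$, $\M_2$ and $\M$, we get
\[
\|J_{x_{k+1}}-J_{x_k}\|=O(\kappa r),\qquad\|P_{k+1}-P_k\|+\|\gamma_{k+1}-\gamma_k\|+\|g_{k+1}-g_k\|=O(\eta).
\]
Note that a matrix of norm $O(\kappa r)$ maps a multiplier of norm at most $C_2m$ to a vector of norm $O(\eta)$.

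\textbf{Step 2: tracking the Riemannian gradient.}
Let $j\le k$. Since $P_jJ_{p_j}^\top=0$, Step 1 gives $\|P_je_j\|=O(\eta)$. Since $J_{p_j}\gamma_j=0$, it also gives $\|J_{x_j}\gamma_j\|=O(\eta/m)$. By \eqref{eq:PiB}, $w_j=\Pi_{x_j}h_j$, and so $w_j-\gamma_j=\Pi_{x_j}e_j-B_{x_j}J_{x_j}\gamma_j$. Lemma~\ref{lem:restore} and \eqref{eq:filter} now yield
\begin{equation}\label{eq:track}
\|w_j-\gamma_j\|\le\tfrac1{16}\|e_j\|+O(\eta),\qquad
\|\lambda_{j+1}\|\le(1-\eta)\|\lambda_j\|+m\|e_j\|+O(m\eta).
\end{equation}
For $j<k$ we have
\[
h_{j+1}=g_{j+1}-(1-\eta)(g_j-w_j)+O(\eta)=(1-\eta)w_j+O(\eta).
\]
Therefore $\|e_{j+1}\|\le\frac1{16}\|e_j\|+O(\eta)$. As $\|e_0\|\le2$, this gives $\|e_j\|\le2\cdot16^{-j}+O(\eta)$ for all $j\le k$. Inserting this into \eqref{eq:track}, we find
\[
\|\lambda_{k+1}\|\le m\sum_{j=0}^k(1-\eta)^{k-j}\big(2\cdot16^{-j}+O(\eta)\big)=O(m).
\]
We choose $C_2$ larger than this last absolute constant.

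\textbf{Step 3: descent.}
Suppose that the loop continues. By \eqref{eq:federer} for $\M$, we have $\|(I-P_k)(p_{k+1}-p_k)\|=O(\eta r)$. Since $P_{k+1}(x_{k+1}-p_{k+1})=0$, we also have $\|P_k(x_{k+1}-p_{k+1})\|=O(\eta r)$. The smoothness of $f$, together with \eqref{eq:step} and \eqref{eq:track}, gives
\begin{align*}
f(p_{k+1})-f(p_k)&\le\langle\gamma_k,x_{k+1}-p_k\rangle+O(\eta r)\\
&\le-\tfrac34r\|w_k\|+\tfrac54r\|w_k-\gamma_k\|+O(\eta r)\ \le\ -\tfrac14r\eps+16^{-k}r
\end{align*}
when $C_1$ is large. The positive terms sum to at most $2r\le1$. This completes the induction, and it shows that at most $8/(r\eps)$ steps are taken.

\textbf{Step 4: cost and output.}
Each iteration costs $O(m)$ projection calls, and the path has length at most $32/\eps$. This gives both counts. By Lemma~\ref{lem:restore}, each final correction divides $d_\M(x)$ by at least $8$, and together they move $x$ by $O(r)$. Thus the output satisfies $d_\M(x)\le\delta$. For $z=x$ and for $z=\Proj_\M(x)$,
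\[
\|\nabla f(z)-J_z^\top\lambda_{k+1}\|\le\|w_k\|+O(\eta)\le\eps
\]
when $C_1$ is large. The two choices of $z$ give the two stationarity claims.
\end{proof}

\subsection{Arbitrary intersections}

Without clean intersection, there may be no manifold to follow. We instead use the filter to precondition the quadratic penalty
\[
F(x):=f(x)+\delta^{-2}\big(d_{\M_1}(x)^2+d_{\M_2}(x)^2\big).
\]
The filter neutralizes the stiffness $\delta^{-2}$ of the penalty. The step length is then limited only by the curvature term $\kappa/\delta$.

\begin{algorithm}[ht]
\caption{Filtered gradient method for an arbitrary intersection}\label{alg:general}
\begin{algorithmic}[1]
\State Set $\ell=1+\kappa/\delta$, $m=\lceil1/(\delta\sqrt\ell)\rceil$, $\eta=\eps/16$ and $r=\eps/(96\ell)$.
\For{$k=0,1,2,\dots$}
\State Obtain $g_k$ lazily with tolerance $\eta$, and set $h_k=g_k+2\delta^{-2}J_{x_k}^\top R(x_k)$.
\State Set $w_k=\Pi_{x_k}h_k$. If $\|w_k\|\le\eps/2$, return $x_k$.
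\State Set $x_{k+1}=x_k-r\,w_k/\|w_k\|$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\eps,\delta\in(0,1]$ and $\kappa\delta\le1/2$. On every instance of $\mathcal C(\kappa,0)$, Algorithm~\ref{alg:general} returns an $(\eps,\delta)$-stationary point after
\[
O\Big(\frac1{\delta\eps^2}\sqrt{1+\frac\kappa\delta}\Big)
\]
projection calls and $O(\eps^{-2})$ gradient calls.
\end{theorem}

\begin{proof}
We show by induction that every step decreases $F$ by at least $r\eps/8$. Suppose that $F\le F(x_0)$ at all iterates up to $x=x_k$, and drop the index $k$. Then $R=R(x)$ satisfies $\|R\|\le\delta$, and $\|g\|\le\sqrt2$ by \eqref{eq:gradbound}.

By \eqref{eq:PiB}, $g-w$ lies in the range of $J^\top$. If the algorithm stops, $\nabla f(x)$ is therefore within $\eps/2+\eta\le\eps$ of that range, and $x$ is $(\eps,\delta)$-stationary. Otherwise the step is $s=-\alpha w$, where $\alpha=r/\|w\|\le1/(48\ell)$.

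\textbf{Step 1: decrease of the linearized model.}
By \eqref{eq:poly}, $\|w\|^2\le\langle h,\Pi h\rangle$ and $\|Jw\|^2\le2m^{-2}\langle h,\Pi h\rangle$. Since $(m\delta)^{-2}\le\ell$,
\begin{equation}\label{eq:model}
\begin{aligned}
\langle g,s\rangle+\delta^{-2}\big(\|R+Js\|^2-\|R\|^2\big)&=\langle h,s\rangle+\delta^{-2}\|Js\|^2\\
&\le-\alpha(1-2\alpha\ell)\langle h,\Pi h\rangle\le-\tfrac12r\|w\|\le-\tfrac14r\eps .
\end{aligned}
\end{equation}
In particular $\delta^{-2}\|R+Js\|^2\le1+\sqrt2\,r$, so $\|R+Js\|\le2\delta$.

\textbf{Step 2: the linearization error.}
Lemma~\ref{lem:reach}(i), applied at $y_i$ to $(I-Q_i)s$, gives $d_{\M_i}(x+s)\le\|x-y_i+Q_is\|+\kappa r^2/2$. Hence
\begin{equation}\label{eq:lin}
\big(d_{\M_1}(x+s)^2+d_{\M_2}(x+s)^2\big)^{1/2}\le\|R+Js\|+\kappa r^2 .
\end{equation}
Since $\kappa r^2/\delta\le\ell r^2\le1$, the penalty at $x+s$ is at most $\delta^{-2}\|R+Js\|^2+5\ell r^2$. Moreover, $f(x+s)\le f(x)+\langle g,s\rangle+\eta r+r^2/2$. Combining these bounds with \eqref{eq:model} gives
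\[
F(x+s)-F(x)\le-\tfrac14r\eps+\eta r+6\ell r^2=-\tfrac18r\eps .
\]

\textbf{Step 3: cost.}
As $F\ge F(x_0)-1$, there are at most $8/(r\eps)=768\,\ell/\eps^2$ steps, of total length at most $8/\eps$. Each costs $O(m)$ projection calls, and $m=O(1/(\delta\sqrt\ell))$ because $\delta^2\ell\le2$.
\end{proof}

\begin{remark}
The proof uses the manifolds only through $\|J\|^2\le2$ and \eqref{eq:lin}. It therefore applies to any smooth system $R(x)=0$ with $R(x_0)=0$ whose Jacobian $J$ has norm at most $1$ and is $1$-Lipschitz. In that setting, it finds an $\eps$-KKT point with $O(\eps^{-7/2})$ products by $J$ and $J^\top$, under no constraint qualification.
\end{remark}

\begin{remark}
Tangent projections can be replaced by projections onto the manifolds. For $y\in\M_i$ and $\tau>0$, \eqref{eq:federer} and Lemma~\ref{lem:reach}(ii) give
\[
\big\|\tau^{-1}\big(\Proj_{\M_i}(y+\tau h)-y\big)-\Proj_{\T_y\M_i}h\big\|=O(\kappa\tau\|h\|^2).
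\]
In exact arithmetic, one nearest-point computation thus gives a tangent projection to any prescribed relative accuracy.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c>0$ with the following property. Let $\kappa,\theta\in[0,1]$ and $\eps,\delta\in(0,c_0]$. Suppose that an algorithm with budget $(N_P,N_G)$, either deterministic or randomized with bounded queries, solves $\mathcal C(\kappa,\theta)$. Then
\[
N_P\ge c\,\mathcal K(\kappa,\theta,\delta)\,\eps^{-2}\qquad\text{and}\qquad N_G\ge c\,\eps^{-2}.
\]
\end{theorem}

Subsections~\ref{sub:gadget} and \ref{sub:hide} construct a gadget and show that it can only be explored slowly. Subsection~\ref{sub:flat} places one gadget in the objective. Subsection~\ref{sub:curved} places two gadgets in a manifold.

\subsection{A chain with delay lines}\label{sub:gadget}

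Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put
\[
\Phi(t)=1+\tanh t,\qquad\omega(t)=\int_0^t\sigma(|s|/2)\,ds .
\]
Then $\omega=0$ on $[-1,1]$, $\omega'(t)=1$ for $|t|\ge2$, and $|t-\omega(t)|\le2$. For $u,v\in\R^T$, with $v_0:=1$, define
\[
\Xi(u,v)=\sum_{i=1}^T\Big[\sigma(v_{i-1})\Phi(u_i)-\sigma(-v_{i-1})\Phi(-u_i)+\omega\Big(\frac{u_i-\omega(v_i)}3\Big)\Big].
\]
On the diagonal $u=v$, the first two terms form a chain of the type used in \cite{CDHS}. The third term maintains the slope when $u_i$ and $v_i$ are far apart. It is needed because $\delta$ may be much larger than $\eps$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0\ge2$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla\Xi\|\le C_0\sqrt T$ and $\|\nabla^2\Xi\|\le C_0$ everywhere, and $\Xi(0,0)>0$.
\item If $u=v$, then $|\Xi|\le2T$ and all partial derivatives of $\Xi$ are nonnegative.
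\item If $i$ is the first index with $|v_i|<1$, then $(\partial_{u_i}+\partial_{v_i})\Xi\ge\sech^26$.
\item On the set where $v_i,u_{i+1},v_{i+1},\dots,u_T,v_T$ all have modulus less than $\frac12$, the function $\Xi$ does not depend on these variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Each summand has bounded first and second derivatives, each variable occurs in at most two summands, and $\Xi(0,0)=1$. This gives (a). The first two terms of each summand are nondecreasing in every variable. The third vanishes near the diagonal, since $|t-\omega(t)|/3\le2/3$. This gives (b).

In (c) we have $\sigma(v_{i-1})+\sigma(-v_{i-1})=1$ and $\omega(v_i)=\omega'(v_i)=0$. The derivative is therefore at least $\sech^2u_i+\frac13\omega'(u_i/3)$. The first term is at least $\sech^26$ if $|u_i|\le6$, and otherwise the second equals $\frac13$. In (d), $\omega(v_i)=0$ and all summands after the $i$th vanish.
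\end{proof}

We now tie $u_i$ to $v_i$ through a long path of linear equations. A \emph{gadget} has a scale $b\in(0,1]$, an odd delay $m$, and a length $T$. Its space consists of blocks $x_{ij}\in\R^d$, where $1\le i\le T$ and $0\le j\le m$. The blocks with the same $i$ form the $i$th \emph{line}.

Each block carries an orthogonal matrix $U_{ij}$, unknown to the algorithm. Put $\alpha_0=\alpha_m=1$ and $\alpha_j=m^{-1/2}$ for $0<j<m$, and let $\xi_{ij}=U_{ij}^\top x_{ij}/\alpha_j$. Define the subspaces
\[
\Ve=\{\xi_{ij}=\xi_{i,j+1}\text{ for all $i$ and all even }j<m\},\qquad
\Vo=\{\xi_{ij}=\xi_{i,j+1}\text{ for all $i$ and all odd }j<m\},
\]
and $V=\Ve\cap\Vo$. These equations are linearly independent, so $\Ve$ and $\Vo$ are transversal. Since $m$ is odd, $\Vo$ places no restriction on the end blocks $j=0,m$.

Fix a unit vector $e\in\R^d$, and set
\[
u_i(x)=\langle U_{i0}e,x_{i0}\rangle,\qquad v_i(x)=\langle U_{im}e,x_{im}\rangle,\qquad
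A(x)=\frac1{C_0T}\,\Xi\Big(\frac{\sqrt T}bu(x),\frac{\sqrt T}bv(x)\Big).
\]
Call a variable $u_i$ or $v_i$ \emph{small} if its modulus is less than $b/(2\sqrt T)$. Call $x$ \emph{unfinished} if $|v_i(x)|<b/\sqrt T$ for some $i$. We always take
\begin{equation}\label{eq:T}
T=\lfloor c_2(b\eps)^{-2}\rfloor,
\end{equation}
where $c_2$ is a small absolute constant. We take $c_0\le1/20$ small enough that $T\ge2$.

\begin{lemma}\label{lem:gadget}
A gadget has the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item $d_V(x)\le3m\big(d_{\Ve}(x)+d_{\Vo}(x)\big)$ for all $x$.
\item $\|\nabla A\|\le1/b$ and $\|\nabla^2A\|\le1/b^2$ everywhere, and $A(0)>0$.
\item On $V$ we have $|A|\le1$ and $\|\nabla A\|\le2\|\Proj_V\nabla A\|$.
\item If $x$ is unfinished, there is a unit vector $z\in V$ with $\langle\nabla A(x),z\rangle\ge20\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equations of each parity involve disjoint pairs of blocks. Therefore
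\[
d_{\Ve}(x)^2+d_{\Vo}(x)^2=\sum_{i,\,j<m}\frac{\alpha_j^2\alpha_{j+1}^2}{\alpha_j^2+\alpha_{j+1}^2}\|\xi_{i,j+1}-\xi_{ij}\|^2\ge\frac1{2m}\sum_{i,\,j<m}\|\xi_{i,j+1}-\xi_{ij}\|^2 .
\]
Since $\sum_j\alpha_j^2\le3$, the Cauchy--Schwarz inequality gives
\[
d_V(x)^2\le\sum_{i,j}\alpha_j^2\|\xi_{ij}-\xi_{i0}\|^2\le3m\sum_{i,\,j<m}\|\xi_{i,j+1}-\xi_{ij}\|^2 .
\]
This proves (G1). Property (G2) is Lemma~\ref{lem:chain}(a) after scaling.

Let $z_i\in V$ have blocks $\alpha_jU_{ij}e$ in line $i$ and zero elsewhere. The vectors $z_i$ are orthogonal and satisfy $\|z_i\|^2\le3$. Differentiation along $z_i$ is $\partial_{u_i}+\partial_{v_i}$. On $V$ we have $u=v$, so Lemma~\ref{lem:chain}(b) gives $|A|\le1$ and
\[
\|\Proj_V\nabla A\|^2\ge\tfrac13\sum_i(\partial_{u_i}A+\partial_{v_i}A)^2\ge\tfrac13\|\nabla A\|^2 .
\]
At an unfinished point, Lemma~\ref{lem:chain}(c) gives a slope of at least $\sech^2(6)/(\sqrt3\,C_0b\sqrt T)$ along some $z_i/\|z_i\|$. This is at least $20\eps$ when $c_2$ is small.
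\end{proof}

\subsection{Hiding the gadget}\label{sub:hide}

Let $A^{[i]}$ be the function obtained from $A$ by setting $v_i,u_{i+1},\dots,v_T$ to zero. Our instances are built from one or two gadgets, placed on orthogonal spaces. Replacing the function $A$ of each gadget by some $A^{[i]}$ gives a \emph{truncated instance}. We call the construction \emph{local} if the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item The starting point has zero gadget components and does not depend on the matrices $U_{ij}$.
\item A truncated instance can answer a gradient call using only the query and the functions $A^{[i]}$. For a projection call with input point $z$ and vector $h$, it may also use the projections of their gadget components onto $\Ve$ and $\Vo$.
\item The truncated answer equals the true answer whenever all discarded variables are small at the query point $z$.
\end{enumerate}

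\begin{lemma}\label{lem:hide}
Consider a local construction and an algorithm with a finite budget. Suppose that, for each gadget, either $N_P\le Tm/2$ or at most $T/2$ calls are made to oracles whose answers involve $A$. Then there are $d$ and matrices $U_{ij}$ for which the following holds. In each gadget, every point within $b/3$ of the corresponding component of the output is unfinished. For a randomized algorithm with bounded queries, this holds with probability at least $3/4$.
\end{lemma}

\begin{proof}
\textbf{Step 1: revealing the matrices gradually.}
We maintain a subspace $S\subset\R^d$, initially zero. Each block is either \emph{open} or \emph{closed}, and initially all are closed. At every moment, $U_{ij}$ has been defined on $S$ if the block is closed, and on $S+\R e$ if it is open. Opening a block extends its isometry accordingly.

To \emph{register} a vector $\xi$ in block $(i,j)$, we do nothing if $\xi$ is in the current range of $U_{ij}$. Otherwise, let $\xi'$ be its normalized component orthogonal to that range. Choose a unit vector $s$ orthogonal to the current domain of $U_{ij}$, and set $U_{ij}s=\xi'$. Then add $s$ to $S$ and extend all the other isometries to their enlarged domains.

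Each call is processed as follows, in every gadget.
\begin{enumerate}[label=\arabic*.]
\item Register all blocks of the input vectors.
\item If this is a projection call and some line is partly open, open its next block.
\item If the answer involves $A$ and no line is partly open, open block $0$ of the first closed line.
\item Answer the call. If $A$ is involved, use $A^{[i]}$ instead, where $i$ is the partly open line.
\end{enumerate}
At the end, register the output. Opening a line completely takes one call involving $A$ and $m$ projection calls. Hence at most $T/2$ lines are ever completely open.

Each answer depends only on the parts of the matrices defined so far. Indeed, $A^{[i]}$ involves only vectors $U_{i'j}e$ from open blocks. Projecting onto $\Ve$ or $\Vo$ requires applying the matrix of a neighboring block to $U_{i'j}^\top\xi$. This vector lies in $S$ if the block was closed at registration. Otherwise it lies in $S+\R e$, and the neighbors are open after item 2.

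The number of registrations is bounded by a number $D$ independent of $d$. A vector $\xi$ registered in a closed block belongs to $U_{ij}S$. Thus, for any completion of the matrices and for the final $S$,
\begin{equation}\label{eq:small}
|\langle U_{ij}e,\xi\rangle|\le\|\xi\|\,\|\Proj_Se\| .
\end{equation}

\textbf{Step 2: closed variables remain small.}
For a deterministic algorithm, take $d>D+1$ and always choose $s\perp e$. Then the right-hand side of \eqref{eq:small} is zero.

For a randomized algorithm, make every choice uniformly at random, including the final completion. This is the sequential sampling of independent Haar matrices through products with them and their transposes. The resulting matrices are therefore independent of the algorithm's random seed. Each new vector $s$ is orthogonal to $S$, so it increases $\|\Proj_Se\|^2$ by $\langle s,e\rangle^2$. In an open block this increase is zero. In a closed block, $s$ is uniform on the unit sphere of $S^\perp$, and the expected increase is at most $1/(d-D)$. Hence
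\[
\mathbb E\|\Proj_Se\|^2\le D/(d-D).
\]
For large $d$, Markov's inequality shows that, with probability at least $3/4$, we have $\varrho\|\Proj_Se\|<b/(2\sqrt T)$ in each gadget.

\textbf{Step 3: conclusion.}
In either case, \eqref{eq:small} and (L3) show that the simulated run is the true run on the completed instance. At the output, at least $T/2$ of the variables $v_i$ are small. Making all of them at least $b/\sqrt T$ in modulus requires a displacement of at least
\[
\sqrt{T/2}\cdot\frac b{2\sqrt T}>\frac b3 .
\]
In the randomized case, averaging gives one choice of the matrices for which the conclusion holds with probability at least $3/4$.
\end{proof}

\subsection{Linear subspaces}\label{sub:flat}

Both hard objectives use the function
\[
\phi(t)=-\frac1{10}\int_0^t\min\{1,\max\{10-s,0\}\}\,ds .
\]
Its derivative is bounded by $\frac1{10}$, is $\frac1{10}$-Lipschitz, and equals $-\frac1{10}$ on $(-\infty,9]$. Also $\phi(t)-\inf\phi\le1$ for $t\ge0$.

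\begin{proposition}\label{prop:flat}
Under the hypotheses of Theorem~\ref{thm:lower}, we have $N_P=\Omega\big(\eps^{-2}/\max\{\theta,\delta\}\big)$ and $N_G=\Omega(\eps^{-2})$.
\end{proposition}

\begin{proof}
Take one gadget with $b=1$. Let $m$ be the largest odd integer not exceeding $1/(12\max\{\theta,\delta\})$, or $m=1$ if there is no positive one. Set
\[
\M_1=\Ve,\qquad\M_2=\Vo,\qquad f=\phi\circ A,\qquad x_0=0 .
\]
By (G2), $f$ satisfies the normalization $L=\Delta=1$. Condition \eqref{eq:angle} follows from (G1) if $m>1$. It is trivial if $m=1$, since then $\Ve=V$. So the instance lies in $\mathcal C(\kappa,\theta)$. The construction is local by Lemma~\ref{lem:chain}(d), and only gradient calls involve $A$.

Suppose that $N_P\le Tm/2$ or $N_G\le T/2$, and apply Lemma~\ref{lem:hide}. Let $y_0,y_1,y_2$ be as in Definition~\ref{def:stat} for the output. Then $y_0$ is unfinished. By (G1), $d_V(y_0)\le12m\delta\le1$. So (G2) and (G3) give $|A(y_0)|\le2$, and hence $\nabla f(y_0)=-\frac1{10}\nabla A(y_0)$. By (G4), this vector is at distance at least $2\eps$ from $V^\perp=\N_{y_1}\M_1+\N_{y_2}\M_2$. The output is therefore not $(\eps,\delta)$-stationary.
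\end{proof}

\subsection{Curved manifolds}\label{sub:curved}

It will suffice to treat parameters for which the two entries of \eqref{eq:K} have the same order.

\begin{proposition}\label{prop:curved}
There is an absolute constant $c_1>0$ such that the following holds. Under the hypotheses of Theorem~\ref{thm:lower}, suppose that $0<\delta\le c_1\kappa$ and $\theta^4=\kappa\delta^3$. Then $N_P=\Omega(\kappa\theta^{-2}\eps^{-2})$.
\end{proposition}

\begin{proof}
The hypotheses give $\delta\le\theta\le\sqrt{\kappa\delta}\le\sqrt{c_1}\,\kappa$.

\textbf{Step 1: the instance.}
Set
\[
a_1=4\theta\cosh^27,\qquad a_2=4\delta,\qquad b_k=C_3\sqrt{a_k/\kappa}\quad(k=1,2),
\]
where $C_3\ge1$ is an absolute constant fixed in Step 2. Let $m_1$ and $m_2$ be the largest odd integers not exceeding $1/(18\theta)$ and $1/(18\sqrt{\kappa\delta})$, respectively. When $c_1$ is small in terms of $C_3$, we have
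\[
a_1+a_2\le1,\qquad3\delta\le b_k\le1,\qquad1\le m_2\le m_1 .
\]
Take two gadgets with scales $b_k$, delays $m_k$ and functions $A_k$. By \eqref{eq:T}, their lengths satisfy
\begin{equation}\label{eq:balance}
T_1m_1\asymp\frac\kappa{\theta^2\eps^2},\qquad T_2m_2\asymp\frac{\kappa^{1/2}}{\delta^{3/2}\eps^2}=\frac\kappa{\theta^2\eps^2}.
\end{equation}
From now on, $x$ ranges over the product of the two gadget spaces, and $\Ve,\Vo,V$ denote the corresponding products. Property (G1) holds for these products with $m=m_1$.

Let $\chi(s)=1-\sigma(s/2)$. This function is nonincreasing, equals $1$ for $s\le1$, and equals $0$ for $s\ge2$. With two more real coordinates $t$ and $\zeta$, define
\[
G(x,t)=a_1\,\chi\big(A_1(x)\big)\tanh\big(A_1(x)-t\big)+a_2\tanh\big(A_2(x)+5-t\big)
\]
and
\[
\M_1=\Ve\times\R\times\{0\},\qquad
\M_2=\Big\{(x,t,\zeta):\ x\in\Vo,\ \zeta-G(x,t)\in\tfrac3\kappa\mathbb Z\Big\},\qquad f(x,t,\zeta)=\phi(t).
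\]
Thus $\M_2$ consists of a graph and its vertical translates, which we call \emph{sheets}. The translates prevent distant queries from revealing information. Since $|G|\le1$, only the original sheet comes within $2\delta$ of $\M_1$. In particular,
\[
\M=\{(x,t,0):\ x\in V,\ G(x,t)=0\}.
\]

For $x\in V$, (G3) gives $|A_1|,|A_2|\le1$, so $\chi(A_1)=1$ and $\chi'(A_1)=0$. Hence $G(x,\cdot)$ has exactly one zero, and it lies in $[A_1,A_2+5]$. The starting point is $(0,t_0,0)$, where $G(0,t_0)=0$. Since $t_0\ge A_1(0)>0$, the objective satisfies $L=\Delta=1$. It is linear on a neighborhood of $\M$.

\textbf{Step 2: reach.}
The outer functions in the definition of $G$ have bounded first and second derivatives. By (G2) and $b_k\le1$,
\[
\|\nabla G\|+\|\nabla^2G\|=O\big(a_1/b_1^2+a_2/b_2^2\big)=O(\kappa/C_3^2).
\]
Choose $C_3$ so that the left-hand side is at most $\kappa/4$. Then $G$ is $1$-Lipschitz. By Taylor's formula and Fact~\ref{fact:reach}, each sheet has reach at least $4/\kappa$. Points on different sheets are at least $3/(\sqrt2\kappa)>2/\kappa$ apart, and for such pairs \eqref{eq:federer} is automatic. So $\M_2$ has reach at least $1/\kappa$.

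The same bounds hold for truncated instances, because truncation composes $G$ with an orthogonal projection.

\textbf{Step 3: the angle.}
At $p\in\M$ we have $|A_1-t|\le7$. Together with (G3), this gives
\begin{equation}\label{eq:lever}
|\partial_tG|\ge a_1\sech^27=4\theta,\qquad\|\nabla_xG\|\le2\|\Proj_V\nabla_xG\| .
\end{equation}
Since $\partial_tG\ne0$ and $\Ve,\Vo$ are transversal, so are $\M_1$ and $\M_2$.

Let $\xi=(h,\tau,0)\in\T_p\M_1$, and put $s=d_{\T_p\M_2}(\xi)$. Then $d_{\Vo}(h)\le s$ and $|\langle\nabla G,(h,\tau)\rangle|\le\sqrt2\,s$. By (G1), the vector $\bar h=\Proj_Vh$ satisfies $\|h-\bar h\|\le3m_1s$.

Inside $V\times\R\times\{0\}$, the space $\T_p\M$ is the hyperplane with normal $(\Proj_V\nabla_xG,\partial_tG,0)$. Using \eqref{eq:lever}, we obtain
\[
d_{\T_p\M}(\xi)\le3m_1s+\frac{\sqrt2\,s+3m_1s\|\nabla_xG\|}{\max\{4\theta,\ \|\nabla_xG\|/2\}}\le9m_1s+\frac s{2\theta}\le\frac s\theta .
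\]
This is \eqref{eq:angle}, so the instance lies in $\mathcal C(\kappa,\theta)$.

\textbf{Step 4: locality.}
Condition (L1) is clear, and only calls to $\M_2$ involve $A_1$ or $A_2$. To project onto $\M_2$, one may first project onto $\Vo\times\R^2$. This leaves all variables $u_i,v_i$ unchanged. What remains is a projection onto translates of the graph of $G$, which depends on $x$ only through the end blocks. The tangent projector is the projector onto $\Vo\times\R^2$ minus the projector onto the line spanned by $(\nabla G,-1)$. This gives (L2).

For (L3), take a query in $\Vo\times\R^2$ whose discarded variables are small. By Lemma~\ref{lem:chain}(d), its vertical distance to each sheet is the same in the true and truncated instances. Some sheet has vertical distance at most $3/(2\kappa)$. Since $G$ is $1$-Lipschitz, a sheet with vertical distance greater than $3/\kappa$ cannot contain a nearest point in either instance.

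Consider any remaining sheet, and let $y$ be the nearest point on its truncated version. The point $y$ has the same discarded variables as the query, so they are small. Hence the true and truncated sheets coincide near $y$. The segment from $y$ to the query is therefore normal to the true sheet, and its length is at most $3/\kappa<4/\kappa$. By Lemma~\ref{lem:reach}(iii), $y$ is the unique nearest point on the true sheet as well. The tangent spaces at $y$ also agree. Breaking ties in favor of the lowest sheet, we obtain (L3).

\textbf{Step 5: unfinished points are not stationary.}
Suppose that $N_P\le\frac12\min\{T_1m_1,T_2m_2\}$, and apply Lemma~\ref{lem:hide}. Let $y_0,y_1,y_2$ be as in Definition~\ref{def:stat} for the output, and write $y_2=(x,t,\zeta)$. Then $x$ is unfinished in both gadgets. Since $\|y_1-y_2\|\le2\delta$,
\begin{equation}\label{eq:near}
|G(x,t)|\le2\delta,\qquad x\in\Vo,\qquad d_{\Ve}(x)\le2\delta .
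\end{equation}
As $6m_2\delta\le b_2$, properties (G1)--(G3) give $|A_2(x)|\le2$. No such bound holds for $A_1(x)$, whose lines are longer. The cutoff $\chi$ compensates for this through two observations.

First, $t<8$. Otherwise, the first term of $G$ is nonpositive and the second is at most $-4\delta\tanh1<-2\delta$, contradicting \eqref{eq:near}. The $t$-coordinate of $y_0$ is thus less than $9$, and $\nabla f(y_0)=(0,-\frac1{10},0)$.

Second,
\begin{equation}\label{eq:sign}
\chi'(A_1)\tanh(A_1-t)\ge0 .
\end{equation}
Otherwise $t<A_1<2$. The first term of $G$ is then nonnegative and the second is at least $4\delta\tanh1>2\delta$, again contradicting \eqref{eq:near}.

Let $z\in V$ be the sum of the two unit vectors given by (G4), so that $\|z\|=\sqrt2$. Put
\[
\beta_1=a_1\chi(A_1)\sech^2(A_1-t)\ge0,\qquad\beta_2=a_2\sech^2(A_2+5-t)>0 .
\]
Then $\partial_tG=-(\beta_1+\beta_2)$, while (G4) and \eqref{eq:sign} give
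\[
\langle\nabla_xG,z\rangle\ge20\eps\,(\beta_1+\beta_2).
\]
So $\tau:=-\langle\nabla_xG,z\rangle/\partial_tG$ is at least $20\eps$. The vector $(z,\tau,0)$ belongs to $\T_{y_1}\M_1\cap\T_{y_2}\M_2$. Therefore the distance from $\nabla f(y_0)$ to $\N_{y_1}\M_1+\N_{y_2}\M_2$ is at least
\[
\frac\tau{10\sqrt{2+\tau^2}}\ge\frac{2\eps}{\sqrt3}>\eps .
\]
The output is not $(\eps,\delta)$-stationary. The claim now follows from \eqref{eq:balance}.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Decrease $c_1$, if necessary, so that $c_1\le c_0$. Proposition~\ref{prop:flat} gives the bound on $N_G$. If $\max\{\theta,\delta\}\ge c_1\kappa$, then $\mathcal K=O(1/\max\{\theta,\delta\})$, and the same proposition gives the bound on $N_P$.

Otherwise $\theta,\delta<c_1\kappa$, and
\[
\mathcal K\asymp\min\{\kappa\theta^{-2},\ \kappa^{1/2}\delta^{-3/2}\}.
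\]
Increasing $\theta$ shrinks the class of instances, and increasing $\delta$ weakens the goal. Neither change affects the correctness of the algorithm. Increase one of them until $\theta^4=\kappa\delta^3$. This leaves the displayed minimum unchanged and preserves $\delta\le c_1\kappa$. Proposition~\ref{prop:curved} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), run Algorithm~\ref{alg:clean} or Algorithm~\ref{alg:general}, according to which entry of \eqref{eq:K} is smaller. The assumption $\log(1/\delta)\le\eps^{-2}$ absorbs the additive term in Theorem~\ref{thm:clean}. Part (ii) is Theorem~\ref{thm:lower}, whose instances are transversal intersections of $C^\infty$ manifolds.
\end{proof}

\section{Conclusion}

We have determined the number of projections and gradients needed to find a stationary point on an intersection of two manifolds. At high accuracy, an optimal method follows the intersection and spends $O(1/\theta)$ projections on each step. At lower accuracy, or without clean intersection, an optimal method descends a filtered penalty function. The curved instance shows that no combination of these strategies, and no other strategy in the model, does better in the worst case.

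The lower bound is proved for $\kappa\le1$ in normalized units. For a fixed $\kappa>1$, our bounds remain sharp in $\eps$, $\delta$ and $\theta$, but we have not determined the exact dependence on $\kappa$. The complexity of finding second-order stationary points under bounds on third derivatives, the setting of the second-order retractions in \cite{CHH}, is also left open.

\end{document}
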